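# Asynchronous Adaptation over Networks without Independence, Mixing, or Connectivity: Steady-State Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Sayed computed the steady-state mean-square deviation (MSD) of asynchronous diffusion networks to first order in the step-size parameter $\nu$. Their step-sizes and combination matrices are independent of each other and over time, and satisfy a primitivity condition. We remove these requirements and find the first-order error covariance for every stationary pattern of asynchronous events in which adaptation reaches all agents. No mixing, ergodicity, or connectivity is needed, and the formula extends to time averages along arbitrary deterministic schedules. We then show that the mean-square disagreement is at most of order $\nu\,\mathbb E\min\{\nu T,1\}$, where $T$ is the random consensus time, and that this order is exact for every nondegenerate network. When $T$ is finite, we bound the error of the MSD formula by three terms, with a constant independent of the number of agents, and show that each term is necessary.

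## I. Introduction

In the asynchronous diffusion networks of Zhao and Sayed [1], [2], agents switch on and off, links fail, and combination weights vary at random. The main conclusion of [2], in real coordinates, is that in steady state

$$
\mathrm{MSD}_k=\frac{\nu}{2}\mathrm{Tr}(H^{-1}R)+O(\nu^{1+\gamma_o}),\qquad
\mathbb E\|w_{k,i}-w_{\ell,i}\|^2=O(\nu^{1+\gamma_o'}). \tag{1}
$$

The matrices $H$ and $R$ combine the local Hessians and noise covariances through the Perron eigenvectors of $\mathbb EA_i$ and $\mathbb E(A_i\otimes A_i)$. The exponents are $\gamma_o=\frac12\min\{1,\gamma_v\}$ and $\gamma_o'=\frac12\min\{2,\gamma_v\}$, where $\gamma_v$ is the Hölder exponent of the noise covariance.

The derivation of (1) needs the asynchronous events to be redrawn independently at every iteration. It does not cover outages with memory, stale messages, or an agent that stops computing and transmitting at the same time. This raises three questions:

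- What replaces (1) when the events have arbitrary dependence and the network need not be connected?
- When do the agents agree, and what is the exact order of their disagreement?
- Which features of the events determine the accuracy of the first-order formula?

A stationary network splits into finitely many classes whose membership moves over time. For noise that is uncorrelated across agents, we prove that

$$
\mathrm{MSD}_k=\frac{\nu}{2}\,\mathbb E\sum_a (h^a_{k,0})^2\,\mathrm{Tr}\big[(H^a)^{-1}R^{aa}\big]+o(\nu), \tag{2}
$$

where $h^a_{k,0}$ is the influence of class $a$ on agent $k$. Theorem 1 gives all cross-covariances and allows correlated noise. Theorem 2 shows that, under a nondegeneracy condition, the steady-state disagreement satisfies

$$
\max_{k,\ell}\mathbb E\|w_{k,i}-w_{\ell,i}\|^2=\Theta\big(\nu\,\mathbb E\min\{\nu T,1\}\big). \tag{3}
$$

Theorem 3 answers the third question for networks with one class. For independent and identically distributed (i.i.d.) events, we recover the first part of (1) with fewer noise moments and sharpen the second part to $\Theta(\nu^2)$.

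Exact first-order expressions are known for fixed connected networks [3], [4], and for randomly participating agents with local updates [5]. Ying and Sayed [6] found the squared influence weights in (2) for a fixed weakly connected network. Morral, Bianchi, and Fort [7] proved a central limit theorem with decaying step-sizes. Their random matrices contract in mean square at each step and depend on the past only through the current iterate. Kushner and Yin [8] obtained weak-convergence limits under conditions that force rapid consensus. Error bounds, without exact constants, are available for broad classes of time-varying networks [9], [10], and noiseless consensus over stationary ergodic graphs is characterized in [11]. To our knowledge, neither (2) nor (3) was known for general stationary events. Several of the cited works allow different local minimizers, whereas we keep the common minimizer of [2].

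Proofs of the main results are collected in the appendices.

*Notation:* The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The $k$-th basis vector is $e_k$. For an array of matrices, $\|X\|_{\max}=\max_{k,\ell}\|X(k,\ell)\|$. For a random vector, $\|y\|_{L^q}=(\mathbb E\|y\|^q)^{1/q}$. The letter $c$ denotes constants that depend only on the parameters $\lambda,L,\alpha,\sigma,M$ introduced below. They do not depend on $\nu$, on the number of agents, or on the asynchronous events.

## II. Network Error Dynamics

### A. Asynchronous Model

Starting from deterministic vectors $w_{k,0}\in\mathbb R^M$, agents $k=1,\dots,N$ run

$$
\psi_{k,i}=w_{k,i-1}-\nu u_k(i)\big[\nabla J_k(w_{k,i-1})+v_{k,i}\big],\qquad
w_{k,i}=\sum_{\ell=1}^N a_{\ell k}(i)\psi_{\ell,i}. \tag{4}
$$

Here $u_k(i)\in[0,1]$, and $A_i=[a_{\ell k}(i)]$ is nonnegative with columns that sum to one. We call $\omega=\{A_i,u(i);\,i\in\mathbb Z\}$ the *schedule* and write $A_{j:i}=A_jA_{j+1}\cdots A_i$. Complex parameters are handled through their real and imaginary parts.

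**Assumption 1 (Costs).** The $J_k$ are twice differentiable, share a minimizer $w^o$, and satisfy $\lambda I\le\nabla^2J_k\le LI$ with $\lambda>0$.

Let $x_{k,i}=w_{k,i}-w^o$ and $H_k=\nabla^2J_k(w^o)$.

**Assumption 2 (Gradient noise).** The noise is adapted to a filtration $\{\mathcal F_i\}$, and the whole schedule is $\mathcal F_0$-measurable.

1. For some $\gamma\in(0,1]$, $\alpha\ge0$, and $\sigma>0$, with $q=2+\gamma$,
$$
\mathbb E[v_{k,i}|\mathcal F_{i-1}]=0,\qquad
\mathbb E[\|v_{k,i}\|^q|\mathcal F_{i-1}]\le(\alpha\|x_{k,i-1}\|^2+\sigma^2)^{q/2}.
$$
2. There are a deterministic positive semi-definite block matrix $[R_{k\ell}]$ with $\|R_{k\ell}\|\le\sigma^2$, numbers $\epsilon_i\downarrow0$, and a bounded nondecreasing function $\varphi\ge0$ with $\varphi(0+)=0$, such that
$$
\big\|\mathbb E[v_{k,i}v_{\ell,i}^{\mathsf T}|\mathcal F_{i-1}]-R_{k\ell}\big\|\le\varphi(t)(1+t^2)+\epsilon_i,
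\qquad t=\|x_{k,i-1}\|+\|x_{\ell,i-1}\|.
$$

By Assumption 1, we may enlarge $\varphi$ so that also $\|\nabla J_k(w^o+x)-H_kx\|\le\varphi(\|x\|)\|x\|$. Define

$$
\eta(\nu)=\nu+\sup\big\{\|\varphi(t)\|_{L^{q/\gamma}}:\ t\ge0\text{ random},\ \|t\|_{L^q}^2\le12\nu\sigma^2/\lambda\big\}. \tag{5}
$$

Markov's inequality gives $\eta(\nu)\to0$ as $\nu\to0$. If $\varphi(t)\le\kappa t^\gamma$, then $\eta(\nu)=O(\nu^{\gamma/2})$. The cost and noise conditions of [2] give this case with $\gamma=\min\{1,\gamma_v\}$: use their Lipschitz conditions for $t\le1$, and their Hessian and moment bounds for $t>1$.

**Assumption 3 (Schedule).**

1. The schedule is a stationary process.
2. Almost surely, for each $k$ there exist $j\le0$ and $\ell$ with $u_\ell(j)[A_{j:0}]_{\ell k}>0$.

The second condition says that some gradient update has reached each agent. It is necessary for learning. If it fails, then for some $k$ the iterate $w_{k,i}$ is a convex combination of the initial vectors, with a probability bounded away from zero for all $i$.

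The model also covers stale messages. Represent the last message received from agent $\ell$ by an additional node $k$ with $u_k\equiv0$, cost $J_1$, and no noise. Its column in $A_i$ is $e_\ell$ when a message arrives and $e_k$ otherwise. Assumption 3, applied to the enlarged network, places no moment condition on the age of the messages.

The limits as $i\to\infty$ need not exist under Assumption 2. We therefore let $\mathrm{MSD}_k$ denote any limit point of $\mathbb E\|x_{k,i}\|^2$, and $\mathrm{DIS}$ any limit point of $\max_{k,\ell}\mathbb E\|w_{k,i}-w_{\ell,i}\|^2$. All statements hold uniformly over these limit points. Throughout,

$$
0<\nu\le\nu_0=\min\Big\{\frac12,\frac1{2L},\frac{\lambda}{\lambda^2+2\alpha}\Big\}.
$$

### B. Long-Term Covariance Model

Without independence, the unconditional second moments do not satisfy a closed recursion. We condition on the schedule instead, and set

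$$
C_i(k,\ell)=\nu^{-1}\mathbb E[x_{k,i}x_{\ell,i}^{\mathsf T}|\omega],\qquad
V_{k,i}=\big(\mathbb E[\|x_{k,i}\|^q|\omega]\big)^{2/q}.
$$

Let $D_i=\mathrm{diag}\{1-\nu\lambda u_k(i)\}$, and let $s_{j,i}$ be the largest column sum of $D_jA_j\cdots D_iA_i$. This factor is at most one and is submultiplicative over adjacent time windows.

**Lemma 1 (Stability for every schedule).** Let Assumptions 1 and 2 hold, and put $\bar V=\max\{2\nu\sigma^2/\lambda,\max_k\|x_{k,0}\|^2\}$. For $1\le j\le i$,

$$
V_{k,i}\le\bar V,\qquad V_{k,i}\le 2\nu\sigma^2/\lambda+\bar Vs_{j,i}. \tag{6}
$$

Under Assumption 3, $s_{j,0}\to0$ almost surely as $j\to-\infty$.

*Proof:* See Appendix A.

For an array $X$ of $M\times M$ matrices, define

$$
F_i(k,\ell;X)=u_k(i)u_\ell(i)R_{k\ell}-u_k(i)H_kX(k,\ell)-u_\ell(i)X(k,\ell)H_\ell,
$$

$$
(\Phi_iX)(k,\ell)=\sum_{k',\ell'}a_{k'k}(i)a_{\ell'\ell}(i)\big[X(k',\ell')+\nu F_i(k',\ell';X)\big]. \tag{7}
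$$

This is a noise-free diffusion step over pairs of agents. Let $Y_i^{(n)}=\Phi_i\circ\cdots\circ\Phi_{i-n+1}(0)$ and $z_o=\sigma^2/(2\lambda)$.

**Lemma 2 (Long-term model).** Under Assumptions 1 and 2, $\|Y_i^{(n)}\|_{\max}\le z_o$. There is a constant $K_\nu$, independent of $i$, $n$, and $\omega$, such that for $i\ge2n$,

$$
\|C_i-Y_i^{(n)}\|_{\max}\le c(\eta(\nu)+\epsilon_{i-n})+K_\nu(s_{i-2n+1,i-n}+s_{i-n+1,i}). \tag{8}
$$

If Assumption 3 also holds, then $Y_i=\lim_nY_i^{(n)}$ exists almost surely, is stationary jointly with the schedule, and satisfies $Y_i=\Phi_iY_{i-1}$. Moreover,

$$
\limsup_{i\to\infty}\mathbb E\|C_i-Y_i\|_{\max}\le c\,\eta(\nu). \tag{9}
$$

*Proof:* See Appendix B.

## III. Low-Rank Structure of the Schedule

### A. Consensus Time

The Dobrushin coefficient $\tau(A)=\frac12\max_{k,\ell}\|Ae_k-Ae_\ell\|_1$ of a left-stochastic matrix lies in $[0,1]$ and satisfies $\tau(AB)\le\tau(A)\tau(B)$ [12]. Define

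$$
\tau_n=\tau(A_{1-n:0}),\qquad T=\inf\{n\ge1:\tau_n\le\tfrac12\},\qquad \delta(\nu)=\mathbb E\min\{\nu T,1\}. \tag{10}
$$

Thus $T$ is the number of recent combination steps needed to halve any disagreement. It may be infinite. We always have $\delta(\nu)\ge\nu$.

**Lemma 3 (Accumulated disagreement).** For every stationary schedule and every $n\ge1$,

$$
\frac{\mathbb E\tau_1^2}{5}\,\mathbb E\min\{T,n\}\le\sum_{t=1}^n\mathbb E\tau_t^2\le\sum_{t=1}^n\mathbb E\tau_t\le8\,\mathbb E\min\{T,n\}.
$$

*Proof:* See Appendix C.

### B. Random Perron Vectors

Let $\mathcal P$ be the probability simplex in $\mathbb R^N$, and let $\mathcal K_j=\bigcap_{i\ge j}A_{j:i}\mathcal P$. The vertices of this set will take the place of the Perron eigenvector.

The next lemma is a form of the classical theory of absolute probability sequences [13], [14] and of Markov chains in stationary environments [15], [16]. We claim no novelty for the decomposition, but prove the version we use.

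**Lemma 4 (Classes).** Under Assumptions 1–3, the following hold almost surely.

1. All $\mathcal K_j$ are polytopes with the same number $r\le N$ of vertices. The vertices can be labeled so that $p_j^a=A_jp_{j+1}^a$ for $a=1,\dots,r$. Their supports $S_j^1,\dots,S_j^r$ are disjoint.
2. The limits $h_{k,i}^a=\lim_{j\to-\infty}\sum_{\ell\in S_j^a}[A_{j:i}]_{\ell k}$ exist and sum to one over $a$. We have $h^a_{k,i}=1$ for $k\in S_{i+1}^a$, and
$$
\beta_{j,i}:=\max_k\Big\|A_{j:i}e_k-\sum_ah_{k,i}^ap_j^a\Big\|_1\longrightarrow0\quad\text{as }j\to-\infty.
$$
3. We have $r=1$ if, and only if, $T<\infty$.
4. The sequences
$$
\bar u^a(i)=\sum_kp_{k,i}^au_k(i),\qquad H^a(i)=\sum_kp_{k,i}^au_k(i)H_k,
$$
$$
R^{ab}(i)=\sum_{k,\ell}p_{k,i}^ap_{\ell,i}^bu_k(i)u_\ell(i)R_{k\ell}
$$
have limiting time averages $\bar u^a$, $H^a$, and $R^{ab}$. These satisfy $\bar u^a>0$ and $H^a\ge\lambda\bar u^aI$.

*Proof:* See Appendix D.

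The entry $p_{k,i}^a$ is the eventual weight of the update made by agent $k$ at time $i$. It depends on the future of the schedule, which is why the law of a single $A_i$ does not determine performance.

## IV. Steady-State Performance

### A. Error Covariance and MSD

Let $Z^{ab}$ be the unique solution of

$$
H^aZ^{ab}+Z^{ab}H^b=R^{ab}, \tag{11}
$$

and set $Z_i(k,\ell)=\sum_{a,b}h_{k,i}^ah_{\ell,i}^bZ^{ab}$. The array $Z_i$ is stationary and depends neither on $\nu$ nor on the labeling of the classes.

**Theorem 1 (Covariance under arbitrary stationary asynchrony).** Under Assumptions 1–3,

$$
\lim_{\nu\to0}\ \limsup_{i\to\infty}\ \mathbb E\|C_i-Z_i\|_{\max}=0. \tag{12}
$$

In particular, every limit point of $\mathbb E\,x_{k,i}x_{\ell,i}^{\mathsf T}$ equals $\nu\,\mathbb EZ_0(k,\ell)+o(\nu)$.

*Proof:* See Appendix E.

Result (12) identifies the second moments even conditionally on the realized schedule. For an ergodic schedule with one class, it has the form $(\mathbb 1\mathbb 1^{\mathsf T})\otimes Z$ found in [2].

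**Corollary 1 (MSD and criterion for agreement).** Suppose also that $R_{k\ell}=0$ for $k\ne\ell$. Then (2) holds. If every $R_{kk}$ is nonzero, then $\mathrm{DIS}=o(\nu)$ if, and only if, $T<\infty$ almost surely.

*Proof:* Disjointness of the supports gives $Z^{ab}=0$ for $a\ne b$. Multiplying (11) by $(H^a)^{-1}$ and taking traces gives $\mathrm{Tr}Z^{aa}=\frac12\mathrm{Tr}[(H^a)^{-1}R^{aa}]$, which proves (2). Similarly, the disagreement between $k$ and $\ell$ is

$$
\nu\,\mathbb E\sum_a(h_{k,0}^a-h_{\ell,0}^a)^2\,\mathrm{Tr}Z^{aa}+o(\nu).
$$

The Cauchy–Schwarz inequality gives $\mathrm{Tr}R^{aa}\ge N^{-1}(\bar u^a)^2\min_k\mathrm{Tr}R_{kk}>0$, so $\mathrm{Tr}Z^{aa}>0$. The sum vanishes when $r=1$. When $r\ge2$, it is positive for $k\in S_1^1$ and $\ell\in S_1^2$. ∎

*Example (Memory changes the leading term).* Let $u_k\equiv1$ and $H_k=H_o$, with uncorrelated noises of covariance $R_o\neq0$. At time $i$ a leader $\ell_i$ broadcasts, so that $A_i=(1-\theta)I+\theta e_{\ell_i}\mathbb 1^{\mathsf T}$ with $0<\theta<1$. Then $r=1$ and $p_i=\theta\sum_{n\ge0}(1-\theta)^ne_{\ell_{i+n}}$. For any stationary sequence of leaders,

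$$
\mathrm{MSD}_k=\frac\nu2\mathrm{Tr}(H_o^{-1}R_o)\cdot\theta^2\sum_{n,t\ge0}(1-\theta)^{n+t}\,\mathbb P(\ell_n=\ell_t)+o(\nu).
$$

For independent uniform leaders, the factor after the trace is $\frac1N+(1-\frac1N)\frac{\theta}{2-\theta}$. If the leader is redrawn uniformly only rarely, the factor approaches one, although the law of each $A_i$ is unchanged. Applying (1) to such a network can underestimate the MSD by a factor arbitrarily close to $N$.

Since Theorem 1 needs no ergodicity, it also applies to schedules with no statistical model. Take any deterministic schedule and form the empirical distribution of its first $I$ time shifts. The space of schedules is compact in the product topology. Hence every sequence of horizons $I\to\infty$ has a subsequence along which these distributions converge weakly, and the limit is stationary.

**Corollary 2 (Deterministic schedules).** Let Assumptions 1 and 2 hold, and let the empirical distributions converge to $\mathbb Q$ along a sequence of horizons. Suppose $\mathbb Q$ satisfies part 2 of Assumption 3, as it does whenever $\inf_{k,i}u_k(i)>0$. Along that sequence,

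$$
\lim_{\nu\to0}\limsup_{I\to\infty}\Big\|\frac1{\nu I}\sum_{i=1}^I\mathbb E\,x_{k,i}x_{\ell,i}^{\mathsf T}-\mathbb E_{\mathbb Q}Z_0(k,\ell)\Big\|=0.
$$

*Proof:* The array $Y_i^{(n)}$ and the factors $s$ in (8) are continuous functions of finitely many schedule entries. Average (8) over $i$, let $I\to\infty$, and then let $n\to\infty$. Every limit point of the averages of $C_i$ is then within $c\eta(\nu)$ of $\mathbb E_{\mathbb Q}Y_0$. Now apply (22) from Appendix E to the law $\mathbb Q$. ∎

### B. Exact Order of Disagreement

Call the network *nondegenerate* if:

- the $N\times N$ matrix $[\mathrm{Tr}R_{k\ell}]$ is positive definite;
- $\mathbb E[u_k(0)^2\,|\,A_i,\,i\in\mathbb Z]\ge u_o$ for all $k$ and some constant $u_o>0$;
- the columns of $A_0$ are not almost surely all equal.

If the last condition fails, the agents agree exactly after every step.

**Theorem 2 (Disagreement).** Under Assumptions 1–3, for all $\nu\le\nu_0$,

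$$
\mathrm{DIS}\le c\,\nu\,\delta(\nu). \tag{13}
$$

For every nondegenerate network there is $c'>0$ such that $\mathrm{DIS}\ge c'\nu\delta(\nu)$ for all sufficiently small $\nu$.

*Proof:* See Appendix F.

A nondegenerate network therefore has $\mathrm{DIS}=O(\nu^2)$ exactly when $\mathbb ET<\infty$. Typical regimes are as follows.

| Consensus time | Order of DIS |
|---|---|
| $\mathbb ET<\infty$ | $\nu^2$ |
| $\mathbb P(T>n)=\Theta(1/n)$ | $\nu^2\log(1/\nu)$ |
| $\mathbb P(T>n)=\Theta(n^{-\rho})$, $0<\rho<1$ | $\nu^{1+\rho}$ |
| $\mathbb P(T=\infty)>0$ | $\nu$ |

### C. Accuracy of the First-Order Formula

Suppose $T<\infty$ almost surely, so that the class labels can be dropped. In this subsection and its proofs, set

$$
\bar u=\mathbb E\bar u(0),\qquad H=\mathbb EH(0),\qquad R=\mathbb ER(0),
$$

and let $Z$ solve $HZ+ZH=R$. Collect the entries of $H(i)-H$ and $R(i)-R$ in a vector $\zeta_i$, and measure the memory of the schedule by

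$$
m(\nu)=\Big\|\nu\sum_{n\ge1}(1-\nu)^{n-1}\,\mathbb E\,\zeta_n\zeta_0^{\mathsf T}\Big\|. \tag{14}
$$

For an ergodic schedule, $m(\nu)\to0$ by the mean ergodic theorem. If the covariances in (14) are absolutely summable, then $m(\nu)=O(\nu)$.

**Theorem 3 (Remainder).** Let Assumptions 1–3 hold with $T<\infty$ almost surely. For all $\nu\le\nu_0$ and all $k,\ell$,

$$
\limsup_{i\to\infty}\big\|\mathbb E\,x_{k,i}x_{\ell,i}^{\mathsf T}-\nu Z\big\|\le c\,\nu\Big[\eta(\nu)+\frac{\delta(\nu)+m(\nu)}{\bar u^2}\Big]. \tag{15}
$$

The same bound holds for $|\mathrm{MSD}_k-\frac\nu2\mathrm{Tr}(H^{-1}R)|$.

*Proof:* See Appendix G.

**Proposition 1 (Each term is necessary).** Let $\mathcal E=|\mathrm{MSD}_1-\frac\nu2\mathrm{Tr}(H^{-1}R)|$. There are scalar networks with $N\le2$ and $\bar u\ge3/4$ that have the following properties, for some $c'>0$ and all small $\nu$.

1. For any $\gamma\in(0,1]$: $\eta=O(\nu^{\gamma/2})$, $\delta=\nu$, $m=0$, and $\mathcal E\ge c'\nu^{1+\gamma/2}$.
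2. For any law of $T$ on the positive integers with nonincreasing probabilities: $\eta=\nu$, $m=0$, and $\mathcal E\ge c'\nu\delta(\nu)$.
3. For any law of a variable $B$ on the nonnegative integers with nonincreasing probabilities: $\eta=\delta=\nu$, $m=\Theta(\mathbb E\min\{\nu B,1\})$, and $\mathcal E\ge c'\nu m(\nu)-c\nu^2$.

*Proof:* See Appendix H.

Taking $\mathbb P(T>n)=\Theta(1/\log n)$ in part 2 shows that the $o(\nu)$ in (2) cannot be replaced by any higher power of $\nu$.

**Corollary 3 (Independent events).** Let Assumptions 1 and 2 hold with $\varphi(t)\le\kappa t^\gamma$ and $R_{k\ell}=0$ for $k\neq\ell$. Let $\{A_i\}$ and $\{u(i)\}$ be independent i.i.d. sequences, with $\mathbb Eu_k(0)>0$ and $\mathbb E(A_0\otimes A_0)$ primitive. Denote the Perron eigenvectors of $\mathbb EA_0$ and $\mathbb E(A_0\otimes A_0)$ by $(\bar p_k)$ and $(P_{k\ell})$. Then

$$
H=\sum_k\bar p_k\,\mathbb E[u_k(0)]H_k,\qquad R=\sum_kP_{kk}\,\mathbb E[u_k(0)^2]R_{kk},
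$$

$$
\mathrm{MSD}_k=\frac\nu2\mathrm{Tr}(H^{-1}R)+O(\nu^{1+\gamma/2}),\qquad \mathrm{DIS}=O(\nu^2).
$$

For a nondegenerate network, $\mathrm{DIS}=\Theta(\nu^2)$.

*Proof:* See Appendix I.

This recovers the MSD formula of [2] using noise moments of order $2+\gamma\le3$ instead of four. The factor $\frac14$ in [2] becomes $\frac12$ in real coordinates. The parameter $\nu$ of [2] is defined through moments of the step-sizes, and is proportional to ours when the law of $u(0)$ is fixed.

## V. Conclusion

The first-order steady-state covariance of a diffusion network has an explicit form for every stationary schedule in which adaptation reaches all agents. The consensus time determines whether the agents agree and how closely. Together with the memory of the schedule and the smoothness of the problem, it also controls the accuracy of the formula. We have not treated different local minimizers, unbounded normalized step-sizes, or schedules that react to the gradient noise.

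## Appendix A: Proof of Lemma 1

We use the standard smoothness inequality (see, e.g., [17])

$$
\|y+z\|_{L^q}^2\le\|y\|_{L^q}^2+(q-1)\|z\|_{L^q}^2\quad\text{if }\mathbb E[z|y]=0. \tag{16}
$$

To verify it when $y$ is not almost surely zero, put $g(t)=\mathbb E\|y+tz\|^q$. This function is convex with $g'(0)=0$, and hence positive. Hölder's inequality gives $g''\le q(q-1)g^{1-2/q}\|z\|_{L^q}^2$. Thus $(g^{2/q})''\le2(q-1)\|z\|_{L^q}^2$, and two integrations give (16).

Write $\mu=\nu u_\ell(i)$ and $V^*=2\nu\sigma^2/\lambda$. Assumption 1 gives $\|x-\mu\nabla J_\ell(w^o+x)\|\le(1-\mu\lambda)\|x\|$. Conditionally on $\omega$, (16) bounds the squared $L^q$ norm of $\psi_{\ell,i}-w^o$ by

$$
(1-\mu\lambda)^2V_{\ell,i-1}+2\mu^2(\alpha V_{\ell,i-1}+\sigma^2)\le(1-\mu\lambda)V_{\ell,i-1}+\mu\lambda V^*,
$$

where we used $\mu\le\nu\le\nu_0$. By convexity of the squared norm,

$$
V_{k,i}-V^*\le\sum_\ell a_{\ell k}(i)(1-\nu\lambda u_\ell(i))(V_{\ell,i-1}-V^*).
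$$

Iteration proves (6).

For $j\le t\le0$ and any $\ell$, the $k$-th column sum of $D_jA_j\cdots D_0A_0$ is at most $1-\nu\lambda u_\ell(t)[A_{t:0}]_{\ell k}$. By Assumption 3, one of the events $\{s_{-n,0}\le1-1/n\}$, $n\ge1$, therefore occurs almost surely. By Poincaré recurrence, the same event then occurs in infinitely many disjoint past windows. Submultiplicativity gives $s_{j,0}\to0$. ∎

## Appendix B: Proof of Lemma 2

Since $\nu L\le1/2$, the linear map

$$
X\mapsto(\tfrac12I-\nu u_kH_k)X+X(\tfrac12I-\nu u_\ell H_\ell) \tag{17}
$$

has norm at most $1-\nu\lambda(u_k+u_\ell)$. Also $u_ku_\ell\sigma^2\le\lambda(u_k+u_\ell)z_o$. Hence $\Phi_i$ preserves the ball $\|X\|_{\max}\le z_o$.

Bound the norm of (17) by $1-\nu\lambda u_k$ and maximize over the second agent index. This shows that $\Phi_i\circ\cdots\circ\Phi_j$ is $s_{j,i}$-Lipschitz in $\|\cdot\|_{\max}$. Under Assumption 3, Lemma 1 then gives the stationary limit $Y_i$, with $\|Y_i-Y_i^{(n)}\|_{\max}\le z_os_{i-n+1,i}$.

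Now fix a time $t$ and suppose that

$$
\max_kV_{k,t-1}\le3\nu\sigma^2/\lambda. \tag{18}
$$

Write $g_k=\nabla J_k(w_{k,t-1})$, suppress the remaining time indices, and let $\mathbb E_\omega$ denote expectation given $\omega$. Since the noise is conditionally centered,

$$
\begin{aligned}
\nu^{-1}\mathbb E_\omega(\psi_k-w^o)(\psi_\ell-w^o)^{\mathsf T}
={}&C_{t-1}(k,\ell)-u_k\mathbb E_\omega g_kx_\ell^{\mathsf T}-u_\ell\mathbb E_\omega x_kg_\ell^{\mathsf T}\\
&+\nu u_ku_\ell\,\mathbb E_\omega(g_kg_\ell^{\mathsf T}+v_kv_\ell^{\mathsf T}).
\end{aligned}
$$

Because $\gamma/q+2/q=1$, Hölder's inequality, (5), and (18) give

$$
\|\mathbb E_\omega(g_k-H_kx_k)x_\ell^{\mathsf T}\|\le c\nu\eta,\qquad
\|\mathbb E_\omega v_kv_\ell^{\mathsf T}-R_{k\ell}\|\le c\eta+\epsilon_t. \tag{19}
$$

Moreover, $\|\mathbb E_\omega g_kg_\ell^{\mathsf T}\|\le c\nu\le c\eta$. Thus $C_t$ obeys (7) with an additional term inside the brackets, of norm at most $c\nu(u_{k'}+u_{\ell'})(\eta+\epsilon_t)$.

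Suppose $\bar Vs_{i-2n+1,i-n}\le\nu\sigma^2/\lambda$. Then (18) holds for $i-n<t\le i$. Put $d_t(k,\ell)=\|C_t(k,\ell)-Y_t^{(t-i+n)}(k,\ell)\|$ and $d^*=c(\eta+\epsilon_{i-n})/\lambda$. We obtain

$$
d_t(k,\ell)-d^*\le\sum_{k',\ell'}a_{k'k}(t)a_{\ell'\ell}(t)\big[1-\nu\lambda(u_{k'}(t)+u_{\ell'}(t))\big]\big[d_{t-1}(k',\ell')-d^*\big].
$$

Taking positive parts and iterating gives $d_i(k,\ell)\le d^*+(\bar V/\nu+z_o)s_{i-n+1,i}$.

In the opposite case, use $d_i(k,\ell)\le\bar V/\nu+z_o$. Both cases give (8) with $K_\nu=(\bar V/\nu+z_o)\lambda\bar V/(\nu\sigma^2)$. To obtain (9), take expectations, let $i\to\infty$, and then let $n\to\infty$. ∎

## Appendix C: Proof of Lemma 3

Fix integers $t,g\ge1$. If $t\ge2g$, choose $2g$ disjoint blocks of length $\lfloor t/(2g)\rfloor$ in the window that defines $\tau_t$. Each block has Dobrushin coefficient above $1/2$ with probability $\mathbb P(2gT>t)$. If $\tau_t>2^{-g}$, more than $g$ blocks have this property. Markov's inequality gives

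$$
\mathbb P(\tau_t>2^{-g})\le2\,\mathbb P(2gT>t),
$$

and this bound is trivial for $t<2g$. Since $\tau_t\le\sum_{g\ge1}2^{-g}\mathbf 1\{\tau_t>2^{-g}\}$,

$$
\sum_{t=1}^n\mathbb E\tau_t\le\sum_{g\ge1}2^{1-g}\,\mathbb E\min\{2gT,n\}\le8\,\mathbb E\min\{T,n\}.
$$

For the lower bound, let $\Sigma=\sum_{t\le n}\mathbb E\tau_t^2$. Since $\tau_t>1/2$ for $t<T$, we have $\mathbb E\min\{T,n\}\le1+4\Sigma$. Multiply by $\mathbb E\tau_1^2$ and use $\mathbb E\tau_1^2\le\min\{1,\Sigma\}$. ∎

## Appendix D: Proof of Lemma 4

*Part 1.* The compact sets $A_{j:i}\mathcal P$ decrease with $i$, so they converge to $\mathcal K_j$ in Hausdorff distance. If $A_{j:i}\to A_\infty$ along a subsequence, then $\mathcal K_j=A_\infty\mathcal P$. Hence $\mathcal K_j$ is a polytope with at most $N$ vertices, and $\mathcal K_j=A_j\mathcal K_{j+1}$.

A stationary monotone real sequence is almost surely constant. Applying this to $\dim\mathcal K_j$ shows that $A_j$ is an affine bijection from $\mathcal K_{j+1}$ onto $\mathcal K_j$. It maps vertices to vertices, which gives the labeling.

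Each distance $\|p_j^a-p_j^b\|_1$ is nondecreasing in $j$. The sum of these distances is stationary, so each of them is constant in $j$.

Fix $j$ and pass to a subsequence $i\to\infty$ along which $A_{j:i}\to A_\infty$ and $p_{i+1}^a\to y^a$ for all $a$. Then $p_j^a=A_\infty y^a$, and the columns of $A_\infty$ lie in $\mathcal K_j$. Since $p_j^a$ is a vertex, $A_\infty e_k=p_j^a$ whenever $y_k^a>0$. The $y^a$ therefore have disjoint supports. For $a\ne b$ we get $\|p_j^a-p_j^b\|_1=\|y^a-y^b\|_1=2$, so $S_j^a$ and $S_j^b$ are disjoint.

*Part 2.* If $k\in S_{j+1}^a$, then $A_je_k$ is supported in $S_j^a$. The mass of $A_{j:i}e_k$ on $S_j^a$ is thus nondecreasing as $j$ decreases, and equals one if $k\in S_{i+1}^a$.

Let $d_{j,i}$ be the largest $\ell_1$ distance from a column of $A_{j:i}$ to $\mathcal K_j$. It is nonincreasing as $j$ decreases. The variable $d_{i-n,i}$ has the law of $d_{0,n}$, which tends to zero. Hence $d_{j,i}\to0$ almost surely as $j\to-\infty$.

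Let $\sum_at_ap_j^a$ be a nearest point of $\mathcal K_j$ to $A_{j:i}e_k$. For all $j'<j$,

$$
\Big\|A_{j':i}e_k-\sum_at_ap_{j'}^a\Big\|_1\le d_{j,i}.
$$

Summing over each support and letting $j'\to-\infty$ gives $\sum_a|h_{k,i}^a-t_a|\le d_{j,i}$. Therefore $\beta_{j,i}\le2d_{j,i}$ and $\sum_ah_{k,i}^a=1$.

*Part 3.* If $r=1$, then $\tau_n\le\beta_{1-n,0}\to0$. If $r\ge2$, the columns of $A_{1-n:0}$ indexed by $S_1^1$ and by $S_1^2$ have disjoint supports, so $\tau_n=1$ for all $n$.

*Part 4.* Given $\omega$, choose an ordered pair $(p_0^a,p_0^b)$ of vertices uniformly among the $r^2$ pairs. Shift this marked schedule by shifting $\omega$ and replacing the pair with $(p_1^a,p_1^b)$. By Part 1, the replacement is a bijection of pairs, so the shift preserves the probability law. We denote expectation on this enlarged space by $\widehat{\mathbb E}$.

Birkhoff's theorem now gives the time averages, almost surely and in $L^1$, as shift-invariant variables. On the invariant event $\{\bar u^a=0\}$, each nonnegative variable $\bar u^a(j)$ has integral zero. On that event, $u_\ell(j)=0$ for all $j$ and all $\ell\in S_j^a$. Any $k\in S_1^a$ then violates Assumption 3, so the event has probability zero. Finally, $H^a(i)\ge\lambda\bar u^a(i)I$ gives $H^a\ge\lambda\bar u^aI$. ∎

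## Appendix E: Proof of Theorem 1

Define the class averages

$$
Y_i^{ab}=\sum_{k,\ell}p_{k,i+1}^ap_{\ell,i+1}^bY_i(k,\ell).
$$

By (7) and $p_i^a=A_ip_{i+1}^a$,

$$
Y_i^{ab}-Y_{i-1}^{ab}=\nu\sum_{k,\ell}p_{k,i}^ap_{\ell,i}^bF_i(k,\ell;Y_{i-1}).
$$

Since $\|F_i(k,\ell;Y_{i-1})\|\le\sigma^2+2Lz_o$, these increments have norm at most $c\nu$.

*Reduction to the classes.* With $j=i-n+1$, iteration of (7) gives

$$
\begin{aligned}
Y_i(k,\ell)={}&\sum_{k',\ell'}[A_{j:i}]_{k'k}[A_{j:i}]_{\ell'\ell}Y_{j-1}(k',\ell')\\
&+\nu\sum_{t=j}^i\sum_{k',\ell'}[A_{t:i}]_{k'k}[A_{t:i}]_{\ell'\ell}F_t(k',\ell';Y_{t-1}).
\end{aligned} \tag{20}
$$

The first term is within $2z_o\beta_{j,i}$ of $\sum_{a,b}h_{k,i}^ah_{\ell,i}^bY_{j-1}^{ab}$. Both the second term and $Y_i^{ab}-Y_{j-1}^{ab}$ have norm at most $cn\nu$. Hence

$$
\chi_i:=\max_{k,\ell}\Big\|Y_i(k,\ell)-\sum_{a,b}h_{k,i}^ah_{\ell,i}^bY_i^{ab}\Big\|\le c(\beta_{i-n+1,i}+n\nu).
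$$

Letting $\nu\to0$ and then $n\to\infty$ shows that $\mathbb E\chi_0\to0$.

For $k\in S_i^a$ and $\ell\in S_i^b$, Lemma 4 gives $\|Y_{i-1}(k,\ell)-Y_{i-1}^{ab}\|\le\chi_{i-1}$. Consequently,

$$
Y_i^{ab}=Y_{i-1}^{ab}+\nu\big[R^{ab}(i)-H^a(i)Y_{i-1}^{ab}-Y_{i-1}^{ab}H^b(i)+\Xi_i\big],\qquad\|\Xi_i\|\le2L\chi_{i-1}. \tag{21}
$$

*Averaging over time.* The operator on the left of (11) is self-adjoint, with smallest eigenvalue at least $\lambda(\bar u^a+\bar u^b)$. Also $\|R^{ab}\|\le\sigma^2(\bar u^a+\bar u^b)/2$. Thus $\|Z^{ab}\|\le z_o$, and $\Delta_i=Y_i^{ab}-Z^{ab}$ is bounded and stationary on the enlarged space of Appendix D.

Let $\Lambda_n$ be the sum of the distances from the averages of $H^a(i)$, $H^b(i)$, and $R^{ab}(i)$ over $1\le i\le n$ to their limits. It does not depend on $\nu$, and $\widehat{\mathbb E}\Lambda_n\to0$. Sum (21) over this range, replace $Y_{i-1}^{ab}$ by $Y_0^{ab}$ inside the brackets, and use (11). This yields

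$$
\big\|\Delta_n-\Delta_0+n\nu(H^a\Delta_0+\Delta_0H^b)\big\|\le cn\nu\Big(\Lambda_n+n\nu+\frac1n\sum_{i=0}^{n-1}\chi_i\Big).
$$

If $n\nu L\le1/2$, the splitting in (17) gives

$$
\|\Delta_0-n\nu(H^a\Delta_0+\Delta_0H^b)\|\le(1-n\nu\lambda\bar u^a)\|\Delta_0\|.
$$

Since $\widehat{\mathbb E}\|\Delta_n\|=\widehat{\mathbb E}\|\Delta_0\|$, it follows that

$$
\lambda\,\widehat{\mathbb E}\big[\bar u^a\|\Delta_0\|\big]\le c\big(\widehat{\mathbb E}\Lambda_n+n\nu+\mathbb E\chi_0\big).
$$

Let $\nu\to0$ and then $n\to\infty$. The variable $\bar u^a$ is positive and does not depend on $\nu$, so $\Delta_0\to0$ in probability. Boundedness gives convergence in $L^1$. Each class pair has conditional probability at least $N^{-2}$, and therefore

$$
\mathbb E\|Y_0-Z_0\|_{\max}\le\mathbb E\chi_0+N^2\,\widehat{\mathbb E}\|\Delta_0\|\longrightarrow0. \tag{22}
$$

Stationarity and (9) complete the proof. ∎

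## Appendix F: Proof of Theorem 2

Take $\theta\in[\nu,1]$, $n=\lfloor\theta/\nu\rfloor$, and $j=i-n+1$. Put

$$
y_t=A_{t:i}(e_k-e_\ell),\qquad Q_i=\sum_{t=j}^i\tau(A_{t:i})^2.
$$

Then $\|y_t\|_1\le2\tau(A_{t:i})$ and $\tau(A_{j:i})^2\le Q_i/n$. Iterating (4) gives $w_{k,i}-w_{\ell,i}=U_1-U_2-U_3$, where

$$
U_1=\sum_{k'}y_{k',j}x_{k',j-1},\qquad
U_2=\nu\sum_{t=j}^i\sum_{k'}y_{k',t}u_{k'}(t)\nabla J_{k'}(w_{k',t-1}),
$$

$$
U_3=\nu\sum_{t=j}^i\sum_{k'}y_{k',t}u_{k'}(t)v_{k',t}.
$$

By Lemma 1, (18) holds throughout the window on a set of schedules whose probability tends to one as $i\to\infty$. For fixed $\nu$, the variable $Q_i$ and all conditional moments below are uniformly bounded. The other schedules therefore contribute nothing in the limit.

On this set, Minkowski's inequality, the Cauchy–Schwarz inequality, and orthogonality of martingale differences give

$$
\mathbb E_\omega\|U_1\|^2\le\frac{c\nu Q_i}{n},\qquad
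\mathbb E_\omega\|U_2\|^2\le c\nu^3nQ_i\le c\theta\nu^2Q_i,\qquad
\mathbb E_\omega\|U_3\|^2\le c\nu^2Q_i. \tag{23}
$$

With $\theta=1$ we have $n\ge1/(2\nu)$, and Lemma 3 gives $\mathbb EQ_i\le8\delta/\nu$. This proves (13).

For the lower bound, $U_1$ and $U_3$ are orthogonal given $\omega$. Thus

$$
\mathbb E_\omega\|w_{k,i}-w_{\ell,i}\|^2\ge\tfrac12\mathbb E_\omega\|U_3\|^2-\mathbb E_\omega\|U_2\|^2.
$$

Let $\lambda_v>0$ be the smallest eigenvalue of $[\mathrm{Tr}R_{k\ell}]$. By (19), on the same set of schedules,

$$
\mathbb E_\omega\|U_3\|^2\ge\nu^2\lambda_v\sum_{t=j}^i\sum_{k'}y_{k',t}^2u_{k'}(t)^2-c\nu^2(\eta+\epsilon_j)Q_i.
$$

The vector $y_t$ depends only on the combination matrices, so $\mathbb E[y_{k',t}^2u_{k'}(t)^2]\ge u_o\mathbb Ey_{k',t}^2$. The sum of $\|y_t\|^2$ over all pairs $(k,\ell)$ is at least $4\tau(A_{t:i})^2/N$. Together with (23), these facts give

$$
\liminf_{i\to\infty}\sum_{k,\ell}\mathbb E\|w_{k,i}-w_{\ell,i}\|^2\ge\nu^2\,\mathbb EQ_0\Big[\frac{2\lambda_vu_o}{N}-cN^2(\eta+\theta)\Big].
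$$

Fix $\theta$ so small that the bracket is at least $\lambda_vu_o/N$ for all small $\nu$. Since $n\nu\le1$, we have $\mathbb E\min\{T,n\}\ge n\delta\ge\theta\delta/(2\nu)$. Nondegeneracy gives $\mathbb E\tau_1^2>0$, and the lower bound in Lemma 3 finishes the proof. ∎

## Appendix G: Proof of Theorem 3

Compare (20) for two pairs of agents, with $n=\lfloor1/\nu\rfloor$. The two product weight vectors at time $t$ differ by at most $4\tau(A_{t:i})$ in $\ell_1$. Since $r=1$, the variable $\chi_0$ is at most the largest distance between two blocks of $Y_0$. Using $\tau_n\le n^{-1}\sum_{t\le n}\tau_t$ and Lemma 3, we get

$$
\mathbb E\chi_0\le c\Big(\mathbb E\tau_n+\nu\sum_{t=1}^n\mathbb E\tau_t\Big)\le c\delta. \tag{24}
$$

Put $\Delta_i=Y_i^{11}-Z$, $d=(\mathbb E\|\Delta_0\|^2)^{1/2}$, and $g=(\delta+m)^{1/2}$. Note that $\nu\le g^2$ and $\nu\le g$. As in Appendix E, $\|\Delta_i\|\le2z_o$. Define

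$$
\mathcal LX=HX+XH,\qquad\widetilde{\mathcal L}_iX=(H(i)-H)X+X(H(i)-H),\qquad\xi_i=R(i)-R-\widetilde{\mathcal L}_iZ.
$$

Both $\widetilde{\mathcal L}_i$ and $\xi_i$ are linear in $\zeta_i$, with deterministic coefficients bounded by $c$. Recursion (21) becomes

$$
G_i:=\frac{\Delta_i-\Delta_{i-1}}{\nu}=\xi_i-\mathcal L\Delta_{i-1}-\widetilde{\mathcal L}_i\Delta_{i-1}+\Xi_i. \tag{25}
$$

Every term on the right is bounded by $c$. By (24), $\mathbb E\|\Xi_i\|+\mathbb E\|\Xi_i\|^2\le cg^2$.

To control the correlation between $\zeta_i$ and $\Delta_{i-1}$, we use a discounted sum, in the spirit of the perturbed test function method [18]:

$$
W_i=\nu\sum_{n\ge1}(1-\nu)^{n-1}\zeta_{i+n},\qquad W_{i-1}=\nu\zeta_i+(1-\nu)W_i.
$$

By (14), $\|\mathbb EW_i\zeta_i^{\mathsf T}\|=m$. Squaring the recursion for $W_i$ and using stationarity gives

$$
(2-\nu)\mathbb E\|W_i\|^2=\nu\,\mathbb E\|\zeta_i\|^2+2(1-\nu)\mathbb EW_i^{\mathsf T}\zeta_i\le cg^2.
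$$

For any bounded scalar process $f_i$ that is stationary jointly with the schedule, the same recursion gives

$$
\mathbb E[\zeta_if_{i-1}]=\mathbb E\Big[W_i\Big(\frac{f_i-f_{i-1}}{\nu}+f_{i-1}\Big)\Big]. \tag{26}
$$

We use (26) for two kinds of $f_i$.

- If $f_i$ is an entry of $\Delta_i$, the expression in parentheses is an entry of $\xi_i$ plus a term bounded by $c\|\Delta_{i-1}\|+\|\Xi_i\|$. The entry of $\xi_i$ contributes at most $cm$.
- If $f_i$ is a product of two entries of $\Delta_i$, the expression in parentheses is bounded by $c(\|\Delta_{i-1}\|+\nu)$.

In both cases the Cauchy–Schwarz inequality yields

$$
\|\mathbb E[\zeta_if_{i-1}]\|\le cg(d+g). \tag{27}
$$

Stationarity of $\|\Delta_i\|^2$ gives $2\mathbb E\langle\Delta_{i-1},G_i\rangle+\nu\mathbb E\|G_i\|^2=0$. Substitute (25), and apply (27) to the terms containing $\xi_i$ and $\widetilde{\mathcal L}_i$. We find

$$
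2\lambda\bar u\,d^2\le\mathbb E\langle\Delta_0,\mathcal L\Delta_0\rangle\le cg(d+g).
$$

Since $\bar u\le1$, this implies $d\le cg/\bar u$. Next, $\mathbb EG_i=\mathbb E\xi_i=0$, so (25) and (27) give

$$
2\lambda\bar u\,\|\mathbb E\Delta_0\|\le\|\mathcal L\,\mathbb E\Delta_0\|\le cg(d+g)\le cg^2/\bar u.
$$

Combining this bound with (24) and (9) proves (15). The statement about the MSD follows by taking traces. ∎

## Appendix H: Proof of Proposition 1

In all three examples, $M=1$ and $J_k(w)=w^2/2$.

*Part 1.* Take $N=1$, $u\equiv1$, and $v_i=\pm(1+\min\{|x_{i-1}|^\gamma,1\})^{1/2}$ with independent fair signs. Then $Z=1/2$ and

$$
\mathbb Ex_i^2=(1-\nu)^2\,\mathbb Ex_{i-1}^2+\nu^2\big(1+\mathbb E\min\{|x_{i-1}|^\gamma,1\}\big).
$$

For large $i$, this recursion gives $\mathbb Ex_i^2\ge\nu/2$, while Lemma 1 gives $\|x_i\|_{L^q}^2\le c\nu$. By Hölder's inequality,

$$
\nu/4\le\mathbb E\big[x_i^2\mathbf 1\{x_i^2\ge\nu/4\}\big]\le c\nu\,\mathbb P(x_i^2\ge\nu/4)^{\gamma/q}.
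$$

Thus $\mathbb E\min\{|x_i|^\gamma,1\}$ is at least a positive constant times $\nu^{\gamma/2}$. Substitution into the recursion proves the claim.

*Part 2.* Take $N=2$, $u_k\equiv1$, and independent fair signs as noise. Let $A_i=\frac12\mathbb 1\mathbb 1^{\mathsf T}$ at the epochs of a stationary renewal process, and $A_i=I$ otherwise. The prescribed law of $T$ is obtained when a renewal interval has length at least $n$ with probability $\mathbb P(T=n)/\mathbb P(T=1)$.

Here $p_i=(\frac12,\frac12)^{\mathsf T}$, so $m=0$ and $Z=1/4$. The half-sum and half-difference of the two errors are uncorrelated autoregressions with coefficient $1-\nu$ and innovation variance $\nu^2/2$. The half-difference is reset to zero at each epoch. Therefore

$$
\mathrm{MSD}_1-\frac\nu4=\frac{\nu^2}{4(2-\nu)}+\frac{\nu}{2(2-\nu)}\,\mathbb E\big[1-(1-\nu)^{2(T-1)}\big]\ge c'\nu\delta(\nu).
$$

*Part 3.* Take $N=1$ with fair signs as noise. Partition time by a stationary renewal process, chosen as in Part 2 so that the number $B$ of negative times in the interval containing $0$ has the prescribed law. On each interval, let $u$ be constant, equal to $1/2$ or $1$ according to an independent fair coin.

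Then $\mathbb E\zeta_n\zeta_0^{\mathsf T}=\mathbb P(B\ge n)\,\mathbb E\zeta_0\zeta_0^{\mathsf T}$. Hence $m(\nu)$ is a fixed positive multiple of $\mathbb E[1-(1-\nu)^B]$, which has order $\mathbb E\min\{\nu B,1\}$.

The long-term model is $Y_i=(1-2\nu u(i))Y_{i-1}+\nu u(i)^2$, with $Y_i\le1/2$. Stationarity gives

$$
Z-\mathbb EY_0=\tfrac43\,\mathrm{Cov}(u(0),Y_{-1}).
$$

Fix the partition and all other coins, and change $u$ from $1/2$ to $1$ on the interval containing $0$. Within this interval, the resulting change $d_t$ in $Y_t$ starts from zero and satisfies $d_t\ge(1-2\nu)d_{t-1}+\nu/4$. Thus $d_{-1}\ge[1-(1-2\nu)^B]/8$. Since $\mathrm{Cov}(u(0),Y_{-1})=\mathbb Ed_{-1}/8$,

$$
Z-\mathbb EY_0\ge\tfrac1{48}\,\mathbb E[1-(1-\nu)^B].
$$

The claim follows from (9) with $\eta=\nu$. ∎

## Appendix I: Proof of Corollary 3

Given the matrices, choose for each $j\le0$ an index $\ell_j$ with $[A_{j:0}]_{\ell_jk}>0$. The events $\{u_{\ell_j}(j)>0\}$ are conditionally independent, with probabilities bounded away from zero. Hence Assumption 3 holds.

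Given the matrices, run two independent walks backward from time $0$, each moving from $k$ to $k'$ at time $t$ with probability $a_{k'k}(t)$. Merging the walks when they meet couples their laws. Therefore $\tau_n$ is at most the sum, over starting pairs, of the conditional probabilities of not meeting within $n$ steps. Unconditionally, the unmerged pair is a Markov chain with the primitive transition matrix $\mathbb E(A_0\otimes A_0)^{\mathsf T}$. It follows that $\mathbb E\tau_n$ decays geometrically, so $\mathbb ET<\infty$ and $\delta=\Theta(\nu)$.

Next, $\|p_0-A_{0:n-1}e_1\|_1\le2\tau(A_{0:n-1})$. Thus $\zeta_0$ is within $c\,\tau(A_{0:n-1})$ of a function of the schedule at times $0,\dots,n-1$. That function is independent of the centered vector $\zeta_n$. Consequently $\|\mathbb E\zeta_n\zeta_0^{\mathsf T}\|\le c\,\mathbb E\tau_n$ and $m=O(\nu)$.

Finally, $p_0=A_0p_1$ with $p_1$ independent of $A_0$. Hence $\mathbb Ep_0$ and $\mathbb E(p_0\otimes p_0)$ are the two Perron eigenvectors. Since $u(0)$ is independent of $p_0$, the expressions for $H$ and $R$ follow. Theorems 2 and 3 give the remaining claims. ∎
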